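# A short convergence proof for the Coleman–Li method for nondegenerate linear ℓ₁ problems

Claude

*Autonomous unpublished manuscript*

Coleman and Li proposed two affine scaling algorithms for the linear $\ell_1$ problem. Assuming full rank and primal and dual nondegeneracy, they proved that both converge globally and that the second, a hybrid with Newton's method, converges quadratically. We give a short, self-contained proof of this theorem, for the same algorithms and under the same assumptions. We first show that the parameter of the hybrid method bounds the optimality gap, so that global convergence needs further argument only when this parameter stays away from zero. We then obtain the quadratic rate from one estimate for a weighted least squares problem, with no analysis of Newton's method or of the limiting stepsize.

*AMS Subject Classifications:* 65K05, 90C05, 90C51.

*Key words:* Linear $\ell_1$ estimation, affine scaling, reweighted least squares, global convergence, quadratic convergence.

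## 1. Introduction

Given $b\in\mathbb R^m$ and an $n\times m$ matrix $A$ of rank $n$, where $1\le n<m$, the linear $\ell_1$ problem asks for a residual of least $\ell_1$ norm:

$$\min\{\psi(r)=\|r\|_1:\ r=b-A^{\mathrm T}x,\ x\in\mathbb R^n\}. \tag{1}$$

Coleman and Li [2] solve (1) by alternating a weighted least squares computation with a line search that may cross the hyperplanes $r_i=0$. The weights depend on a parameter $\theta\in(0,1]$. Their affine scaling method keeps $\theta=1$. Their hybrid method lets $\theta$ measure the violation of the optimality conditions. Their main theorem states that, under primal and dual nondegeneracy, the residuals and multipliers of both methods converge to the solution, and those of the hybrid method converge quadratically [2, Theorems 14, 16 and 23].

The approach has been extended to $\ell_\infty$ problems [3] and to $\ell_p$ problems [5], and Tits and Zhou [9] give an interior point method for linear programming with similar convergence properties. Li [5] points out the connection with iteratively reweighted least squares (IRLS). Regularized and damped forms of IRLS have since been analysed (e.g., [1, 4, 8]), but with different weights and stepsizes. For the theorem considered here, we know of no proof simpler than the original, which is developed through eighteen numbered results in Sections 5 and 6 of [2].

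In this paper we shorten the proof by means of three observations.

First, the damped multiplier $(1-\theta)\lambda$ is dual feasible, and its duality gap is $\mathrm O(\theta)$. This settles global convergence whenever $\inf_k\theta^k=0$.

Second, the quadratic majorant of $\psi$ familiar from IRLS gives a sufficient decrease estimate directly. No bound on the multipliers is needed, and no Newton matrix has to be shown nonsingular.

Third, the full step solves a least squares problem whose weights are large on the residuals that vanish at the solution and $\mathrm O(\theta)$ on the others. It therefore multiplies the error by $\mathrm O(\theta)$. By convexity, so does the line search, whichever stepsize it selects. This replaces the family of Newton systems, the stepsize asymptotics and the perturbation theorem of [2, Section 6].

Several ideas are retained from [2]: the two-sided bound on the scaling (Lemma 2 there), the use of the shortened step to exclude jumps between finitely many limit points (Lemma 15 there), and the exclusion of a multiplier of modulus greater than one by forcing a change of sign (Theorem 14 there). All are proved below in the form we need. The only result from optimization that we quote is the standard optimality condition for (1).

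### 1.1. Notations and definitions

The columns of $A$ are $a_1,\dots,a_m$, and $\|\cdot\|$ is the Euclidean norm. An index set used as a subscript selects components of a vector or columns of a matrix. The function $\operatorname{sgn}$ acts componentwise. A vector of the form $b-A^{\mathrm T}x$ is called *feasible*. If $A\lambda=0$, then $\lambda$ is orthogonal to the range of $A^{\mathrm T}$, so $\lambda^{\mathrm T}r$ has the same value for all feasible $r$.

**Definition 1.** Problem (1) is *primal nondegenerate* if, for each feasible $r$, the columns $a_i$ with $r_i=0$ are linearly independent.

**Definition 2.** Problem (1) is *dual nondegenerate* if each solution of $A\lambda=0$ has at most $m-n$ components of modulus one.

These are the hypotheses of [2]. *Both are assumed throughout.*

**Definition 3.** A feasible point $v$ is *stationary*, with *multiplier* $\mu$, if $A\mu=0$ and $\mu_i=\operatorname{sgn}(v_i)$ whenever $v_i\ne0$.

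The optimality condition (e.g., [6]) says that a feasible point solves (1) if and only if it is stationary with a multiplier satisfying $\|\mu\|_\infty\le1$. We fix a solution $r^*$ with such a multiplier $\lambda^*$, and write $\Delta(r)=\psi(r)-\psi(r^*)$.

### 1.2. Consequences of nondegeneracy

**Lemma 1.** *Let $v$ be feasible, with zero set $B=\{i:v_i=0\}$ and support $N=\{i:v_i\neq0\}$.*

(a) *On the null space of $A$, the vector $\lambda$ is a linear function of $\lambda_N$.*

(b) *Let $v$ be stationary with multiplier $\mu$. Then $|B|=n$ and $|\mu_i|\ne1$ for $i\in B$. On the range of $A^{\mathrm T}$, the vector $d$ is a linear function of $d_B$. In particular, $v$ is the only feasible point vanishing on $B$, and there are finitely many stationary points.*

(c) *There is $c>0$ such that $c\|r-r^*\|\le\Delta(r)\le\sqrt m\,\|r-r^*\|$ for all feasible $r$.*

**Proof.** (a) We have $A_B\lambda_B=-A_N\lambda_N$, and $A_B$ has independent columns.

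(b) Primal nondegeneracy gives $|B|\le n$, so $N$ supplies at least $m-n$ components of $\mu$ of modulus one. Dual nondegeneracy allows no more. Hence $|B|=n$, $|\mu_i|\neq1$ on $B$, and $d=A^{\mathrm T}A_B^{-\mathrm T}d_B$.

(c) Take $v=r^*$. Since $\psi(r^*)=\lambda^{*\mathrm T}r^*=\lambda^{*\mathrm T}r$,

$$\Delta(r)=\sum_{i=1}^m(|r_i|-\lambda_i^*r_i)\ge\sum_{i\in B}(1-|\lambda_i^*|)\,|r_i|.$$

The lower bound follows from (b) with $d=r-r^*$. The upper bound follows from the triangle inequality. □

By (c) and (a), the pair $(r^*,\lambda^*)$ is unique.

## 2. The affine scaling and hybrid methods

We state the two algorithms of [2] together. Choose $\tau,\gamma\in(0,1)$, a feasible $r^0$ with no zero component, and any $\lambda^0$ with $A\lambda^0=0$. We usually omit the iteration index, writing $(r,\lambda)$ for $(r^k,\lambda^k)$ and $(r^+,\lambda^+)$ for $(r^{k+1},\lambda^{k+1})$.

**Algorithms 1 and 2.**

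*Step 1.* Let $g=\operatorname{sgn}(r)$. In Algorithm 1 (affine scaling), take $\theta=1$. In Algorithm 2 (hybrid), take

$$\theta=\frac{\eta}{\gamma+\eta},\qquad \eta=\max_i\ \max\left\{\frac{|r_i(g_i-\lambda_i)|}{\psi(r^0)},\ |\lambda_i|-1\right\}. \tag{2}$$

Put $u=(1-\theta)\lambda$, $\ \delta_i=|g_i-u_i|$ and $H=\operatorname{diag}(\delta_i/|r_i|)$.

*Step 2.* Compute

$$d=-A^{\mathrm T}(AHA^{\mathrm T})^{-1}Ag,\qquad \lambda^+=g+Hd. \tag{3}$$

*Step 3.* Call $t>0$ a *breakpoint* of component $i$ if $r_i+td_i=0$. Let $\alpha_*$ be a breakpoint that minimizes $\phi(t)=\psi(r+td)$ over $t\ge0$. Let $\alpha_\sharp$ be the largest breakpoint less than $\alpha_*$, or $0$ if there is none. Set

$$r^+=r+\alpha d,\qquad \alpha=\sigma\alpha_\sharp+(1-\sigma)\alpha_*,\qquad \sigma=\min\{1-\tau,\theta\}. \tag{4}$$

**Remark.** These are formulas (22)–(24), (29) and (32) of [2], where $H$ appears as $D^{-2}$ and $1-\sigma$ as $\tau^k$. The multiplier is written there as $\lambda=Z^{\mathrm T}w$, with the columns of $Z^{\mathrm T}$ a fixed basis of the null space of $A$. Passing between $\lambda$ and $w$ affects neither convergence nor its order.

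**Lemma 2.** *Both algorithms are well defined, and $\psi(r^k)$ is decreasing. At every iteration $\|u\|_\infty<1$ and*

$$0<(1-\gamma)\theta\le\delta_i\le2,\qquad \delta_i|r_i|\le2\psi(r^0)\,\theta\qquad(1\le i\le m). \tag{5}$$

**Proof.** Suppose inductively that $r$ is feasible with no zero component, that $\psi(r)\le\psi(r^0)$, and that $A\lambda=0$. Dual nondegeneracy gives $Ag\ne0$, so $\lambda\ne g$ and $\theta>0$.

In Algorithm 1 we have $u=0$ and $\delta_i=1$, and the bounds are immediate. In Algorithm 2 they follow from $(1-\theta)\eta=\gamma\theta$, which gives

$$|u_i|\le(1-\theta)(1+\eta)=1-(1-\gamma)\theta,$$

$$\delta_i|r_i|\le\theta|r_i|+(1-\theta)|r_i(g_i-\lambda_i)|\le(1+\gamma)\theta\,\psi(r^0).$$

Thus $H$ is positive definite, and (3) yields $A\lambda^+=0$ and $\phi'(0)=g^{\mathrm T}d<0$. The function $\phi$ is convex, piecewise linear and tends to infinity, so $\alpha_*$ exists. Since $\alpha_\sharp<\alpha<\alpha_*$, the feasible point $r^+$ has no zero component and $\psi(r^+)<\psi(r)$. □

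Since $|u_i|<1$, we have $g_i-u_i=g_i\delta_i$, that is, $Hr=g-u$. With (3), this gives an identity used in both parts of the analysis:

$$H(r+td)=g-u+t(\lambda^+-g). \tag{6}$$

We also need three properties of the line search.

**Lemma 3.** (a) *$\psi(r^+)\le\sigma\psi(r)+(1-\sigma)\psi(r+td)$ for every $t\ge0$.*

(b) *If component $i$ has a breakpoint less than $\alpha_*$, then $r_ir_i^+<0$ and $2|r_i|\le\psi(r)-\psi(r^+)$.*

(c) *$|r_i^+|\ge\sigma|r_i+\alpha_\sharp d_i|$ for every $i$.*

**Proof.** The convex function $\phi$ is nonincreasing on $[0,\alpha_*]$. Hence $\phi(\alpha)\le\sigma\phi(\alpha_\sharp)+(1-\sigma)\phi(\alpha_*)\le\sigma\phi(0)+(1-\sigma)\phi(t)$, which is (a).

In (b) the breakpoint is at most $\alpha_\sharp<\alpha$, so $r_i$ changes sign. With $g^+=\operatorname{sgn}(r^+)$ we have $g^{+\mathrm T}d=\phi'(\alpha)\le0$, and so

$$\psi(r^+)=g^{+\mathrm T}r^+\le g^{+\mathrm T}r\le\psi(r)-2|r_i|.$$

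Finally, $|r_i+td_i|$ is affine and nonnegative on $[\alpha_\sharp,\alpha_*]$, so (c) follows from (4). □

## 3. Global convergence

This section shows that $r^k\to r^*$ for both algorithms. We begin with a sufficient decrease estimate, obtained from the usual IRLS majorant (cf. [4, Lemma 5.1] and [8, Section 4.2]).

**Lemma 4.** *At every iteration,*

$$\psi(r)-\psi(r^+)\ge\tfrac12\tau(1-\gamma)^2\theta^2S,\qquad\text{where } S=\sum_{i=1}^m d_i^2/|r_i|.$$

**Proof.** Let $t=(1-\gamma)\theta$. By (3) and (5), $g^{\mathrm T}d=(g-\lambda^+)^{\mathrm T}d=-d^{\mathrm T}Hd\le-tS$. The arithmetic–geometric mean inequality gives

$$\psi(r+td)\le\sum_{i=1}^m\frac{r_i^2+(r_i+td_i)^2}{2|r_i|}=\psi(r)+t\,g^{\mathrm T}d+\tfrac12t^2S\le\psi(r)-\tfrac12t^2S.$$

Now apply Lemma 3(a), noting that $1-\sigma\ge\tau$. □

**Lemma 5.** *If $\inf_k\theta^k>0$, then $(r^k,\lambda^k)$ converges to a pair $(v,\mu)$, where $v$ is stationary with multiplier $\mu$.*

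**Proof.** We have $|r_i|\le\psi(r^0)$ and $\psi(r)-\psi(r^+)\to0$, so Lemma 4 gives $d\to0$.

Consider any subsequence along which $r$ converges. Let $v$ be the limit, with zero set $B$ and support $N$. For $i\in N$ the weight $H_{ii}$ stays bounded, so $\lambda_i^+=g_i+H_{ii}d_i\to\operatorname{sgn}(v_i)$. By Lemma 1(a), $\lambda^+$ converges along the subsequence, and its limit $\mu$ is a multiplier for $v$. Thus every limit point of $\{r^k\}$ is stationary.

Suppose that also $r^+\to v'$ along this subsequence. We claim that $v'=v$. By Lemma 3(b), eventually no component in $N$ has a breakpoint less than $\alpha_*$. Hence $\alpha_\sharp$ is either zero or of the form

$$\frac{|r_i|}{|d_i|}=\frac{\delta_i}{|\lambda_i^+-g_i|}\qquad\text{with } i\in B.$$

These numbers stay bounded, because $\delta_i\le2$ and $|\mu_i|\ne1$. Therefore $r+\alpha_\sharp d\to v$. Since $\sigma$ is bounded away from zero, Lemma 3(c) shows that $v$ vanishes wherever $v'$ does. As $v'$ is stationary, Lemma 1(b) gives $v=v'$.

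It follows that $r^{k+1}-r^k\to0$. We finish with the classical argument of Ostrowski [7]. The bounded sequence $\{r^k\}$ has finitely many limit points; surround them by disjoint closed balls. Eventually the iterates lie in the union of these balls, and the steps are too short to pass from one ball to another. So $\{r^k\}$ converges. The second paragraph, applied to the whole sequence, then gives $\lambda^k\to\mu$. □

**Theorem 6.** *If (1) is primal and dual nondegenerate, then $r^k\to r^*$ for both Algorithm 1 and Algorithm 2.*

**Proof.** Since $Au=0$ and $\|u\|_\infty<1$, we have $\psi(r^*)\ge u^{\mathrm T}r^*=u^{\mathrm T}r$. Hence, by (5),

$$\Delta(r)\le(g-u)^{\mathrm T}r=\sum_{i=1}^m\delta_i|r_i|\le2m\,\psi(r^0)\,\theta. \tag{7}$$

If $\inf_k\theta^k=0$, the decreasing sequence $\Delta(r^k)$ therefore tends to zero, and Lemma 1(c) gives the result.

Otherwise, let $(v,\mu)$ be the limit in Lemma 5, and let $B$ and $N$ be the zero set and support of $v$. It suffices to prove $\|\mu\|_\infty\le1$. We examine the search ray at the single point $t=1-\theta/2$. By (3) and (6),

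$$Hd=\mu-g+\mathrm o(1),\qquad H(r+td)=\tfrac12\theta(\mu+g)+\mathrm o(1).$$

For large $k$ we have $g_N=\mu_N$, while $|\mu_j|\ne1$ on $B$ and $\theta$ is bounded away from zero. So for large $k$ the vector $r+td$ has no zero component, and

$$s:=\operatorname{sgn}(r+td)=\operatorname{sgn}(\mu+g),\qquad \operatorname{sgn}(d_j)=\operatorname{sgn}(\mu_j-g_j)\quad(j\in B). \tag{8}$$

Since $\mu^{\mathrm T}d=0$ and $s_N=\mu_N$,

$$\phi'(t)=s^{\mathrm T}d=\sum_{j\in B}(s_j-\mu_j)d_j.$$

Every term of this sum is negative. Indeed, if $|\mu_j|<1$, then $s_j=g_j$ and $d_j$ has the sign of $\mu_j-g_j$. If $|\mu_j|>1$, then $d_j$ and $\mu_j-s_j$ both have the sign of $\mu_j$. Hence $t<\alpha_*$ for all large $k$.

Now suppose that $|\mu_i|>1$ for some $i$, necessarily in $B$. By (8), $\mu_id_i>0$ for all large $k$. Thus $\mu_ir_i^k$ eventually increases strictly to its limit $0$, and so is negative for all large $k$. But (8) also gives $\mu_i(r_i+td_i)>0$. Component $i$ therefore has a breakpoint less than $t<\alpha_*$, and Lemma 3(b) gives $\mu_ir_i^+>0$, a contradiction. □

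**Remark.** Deducing the monotonicity of a component from its limiting multiplier is a standard device in affine scaling; see the account of Dikin's proof in [10]. Its combination with a forced change of sign comes from [2]. The test point $1-\theta/2$ makes it unnecessary to order the breakpoints.

## 4. Quadratic convergence

In this section $B$ and $N$ are the zero set and support of $r^*$, and $\rho=\|r-r^*\|$. By Theorem 6, $\rho\to0$. We write $p\lesssim q$ if $p\le Cq$ for all large $k$, with $C$ independent of $k$. One estimate gives both the convergence of the multipliers and the rate.

**Lemma 7.** *For both algorithms,*

$$\|r^+-r^*\|+\|\lambda^+-\lambda^*\|\lesssim\theta\rho.$$

**Proof.** We first estimate the weights. For $j\in N$ and large $k$, we have $g_j=\lambda_j^*$, and $|r_j|$ is bounded away from zero. So (5) gives $|\lambda_j^*-u_j|=\delta_j\lesssim\theta$, and Lemma 1(a) gives $\|\lambda^*-u\|\lesssim\theta$. For $i\in B$, using (5) again,

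$$0<1-|\lambda_i^*|\le|g_i-\lambda_i^*|\le\delta_i+|u_i-\lambda_i^*|\lesssim\delta_i+\theta\lesssim\delta_i.$$

Thus $\delta_i$ is bounded away from zero, while $|r_i|\le\rho$. In summary,

$$H_{jj}\lesssim\theta\quad(j\in N),\qquad H_{ii}^{-1}\lesssim\rho\quad(i\in B). \tag{9}$$

Let $z=r+d$ be the full step. By (6), $Hz=\lambda^+-u$ lies in the null space of $A$. (This says that $z$ minimizes $y^{\mathrm T}Hy$ over feasible $y$.) Applying in turn Lemma 1(b), (9), Lemma 1(a) and (9), we get

$$\|z-r^*\|\lesssim\|z_B\|\lesssim\rho\,\|Hz\|\lesssim\rho\,\|(Hz)_N\|\lesssim\theta\rho\,\|z\|.$$

Since $\|z\|\le\|r^*\|+\|z-r^*\|$ and $\theta\rho\to0$, it follows that $\|z-r^*\|\lesssim\theta\rho$. In particular, $\|d\|\lesssim\rho$.

Lemma 3(a) with $t=1$, together with $\sigma\le\theta$ and Lemma 1(c), now yields

$$\|r^+-r^*\|\lesssim\Delta(r^+)\le\theta\Delta(r)+\Delta(z)\lesssim\theta\rho.$$

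Finally, $(\lambda^+-\lambda^*)_N=(Hd)_N$ for large $k$. By Lemma 1(a) and (9),

$$\|\lambda^+-\lambda^*\|\lesssim\theta\|d\|\lesssim\theta\rho.\qquad\square$$

**Theorem 8** (Coleman and Li [2]). *Let $A$ have rank $n$, and let (1) be primal and dual nondegenerate. Take any $\tau,\gamma\in(0,1)$, any feasible $r^0$ with no zero component, and any $\lambda^0$ with $A\lambda^0=0$. Then, for both Algorithm 1 and Algorithm 2,*

$$e_k=\|r^k-r^*\|+\|\lambda^k-\lambda^*\|\to0.$$

*For Algorithm 2 there is a constant $C$ such that $e_{k+1}\le Ce_k^2$ for all large $k$.*

**Proof.** Lemma 7 and Theorem 6 give $e_k\to0$. For Algorithm 2, consider the terms of $\eta$ in (2). For $i\in B$, we have $|r_i|\le e_k$ and $g_i-\lambda_i$ is bounded. For $j\in N$ and large $k$, we have $|g_j-\lambda_j|=|\lambda_j^*-\lambda_j|\le e_k$ and $r_j$ is bounded. For every $i$, $|\lambda_i|-1\le|\lambda_i-\lambda_i^*|\le e_k$. Hence $\theta\le\eta/\gamma\lesssim e_k$, and Lemma 7 gives $e_{k+1}\lesssim\theta\rho\lesssim e_k^2$. □

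**Remark.** Under the same assumptions, these estimates also give a linear rate for Algorithm 1. There $d_i^2/|r_i|=|r_i|(\lambda_i^+-g_i)^2$, and for $i\in B$ the last factor is eventually bounded away from zero. By Lemmas 1 and 4,

$$\Delta(r)\lesssim\|r_B\|\lesssim S\lesssim\Delta(r)-\Delta(r^+).$$

So $\Delta(r^{k+1})\le q\,\Delta(r^k)$ for some $q\in(0,1)$ and all large $k$. Lemmas 1(c) and 7 then give $e_k=\mathrm O(q^k)$.

## 5. Conclusions

We have proved the theorem of Coleman and Li with its algorithms and hypotheses unchanged. The proof rests on two roles of the parameter $\theta$: up to constants, it bounds the optimality gap at every iteration, by (7), and it bounds the contraction factor near the solution, by Lemma 7.

The particular position of the stepsize between two breakpoints matters only for global convergence when $\theta$ stays away from zero. The rate uses nothing about the line search beyond the convexity inequality in Lemma 3(a). Both nondegeneracy assumptions are used, and we make no claim about degenerate problems.
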